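# Polymatroid Optimization and Joint Replenishment Games: A Short Proof by Exchange

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider maximizing a separable function over a polymatroid, where each term is concave in its decision variable and supermodular in that variable and its own parameter. He, Zhang and Zhang [11] proved that the optimal value is submodular in the parameters when the terms are also concave in the parameters. We give a short proof that uses no outside result and does not need the latter assumption. It exchanges mass between two feasible points and compares the objective one coordinate at a time. No greedy algorithm, duality theorem or linearization is involved. We also recover the submodularity of the joint replenishment game and the one-warehouse multiple retailer game under power-of-two policies, when the joint setup cost is normalized, nondecreasing and submodular.

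**Key Words:** Polymatroid Optimization, Submodularity, Multiple Exchange, Cooperative Games, Joint Replenishment Problem

## 1 Introduction

Retailers that order together save on setup costs, and must then decide how to divide the bill. If the cost of a coalition is a submodular function of its members, there is a division to which no group can object (Shapley [17]). Anily and Haviv [1] established this submodularity for joint replenishment under power-of-two policies, when an order costs a fixed amount plus a charge for each participating retailer. They asked whether it persists for general submodular setup costs.

He, Zhang and Zhang [11] answered the question affirmatively, and did the same for the one-warehouse multiple retailer game of Zhang [20]. Their main theorem concerns the function

$$g(a)=\max\Big\{\sum_{i\in E}f_i(x_i,a_i): x\in P\Big\},\tag{1}$$

where $P$ is a polymatroid. It states that $g$ is submodular if every $f_i$ is supermodular and concave in each of its two arguments.

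The proof in [11] has three stages. It treats linear objectives by integrating the greedy solution of Edmonds [4] along segments in general position. It accommodates bounds on the variables by modifying the rank function twice. It then reduces nonlinear objectives to the bounded linear case by means of bilinear minorants.

A shorter route can be assembled from the standard tools of discrete convex analysis; see Murota [14] for the theory, and Chen and Li [3] for its uses in operations. One dualizes (1), shows through the greedy theorem that the support function of $P$ is submodular, checks the submodularity of the conjugates of the $f_i$, and minimizes out the multipliers as in Topkis [18]. That route also avoids concavity in the parameters. However, it needs strong duality, and it needs the linear case of the theorem to be proved first.

The contribution of this paper is a direct proof from the inequalities that define $P$. Given optimal solutions for $a\vee b$ and $a\wedge b$, we redistribute their sum into a feasible solution for $a$ and one for $b$, losing no value in any coordinate. One uncrossing step shows that the redistribution exists, and one line of inequalities shows that nothing is lost. Linear objectives and bounds on the variables require no separate treatment.

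The redistribution, stated as Lemma 1, is a polymatroid form of the multiple exchange theorem of Brylawski [2], Greene [9] and Woodall [19]. We do not claim its statement as new. It can be deduced from the intersection theorem of Edmonds [4], in the spirit of the min-max proofs of Woodall [19] and McDiarmid [13]. We prove it directly, by the classical technique of uncrossing tight constraints, familiar from Lovász [12] and Frank [8].

Gul and Stacchetti [10] used a multiple exchange condition as a sufficient condition for gross substitutability. The closest work to our argument is that of Murota [15], who derives multiple exchange for $M^\natural$-concave set functions from Fenchel-type duality and the submodularity of the conjugate. We proceed in the opposite direction, from exchange to submodularity.

Section 2 proves the main theorem and its version for sets. Section 3 treats the two games, and Section 4 concludes.

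## 2 Submodularity of the Optimal Value

Let $E$ be a finite set. For $x\in\mathbb R^E$ and $A\subseteq E$, write $x(A)=\sum_{i\in A}x_i$. The symbols $\vee$ and $\wedge$ stand for coordinatewise maximum and minimum, and $t^+=t\vee0$.

A set function $z$ is *submodular* if $z(A\cup B)+z(A\cap B)\le z(A)+z(B)$ for all $A,B\subseteq E$. It is a *rank function* if, in addition, it is nondecreasing and $z(\emptyset)=0$. The *polymatroid* of a rank function $z$ is

$$P(z,E)=\{x\in\mathbb R_+^E: x(A)\le z(A)\ \text{ for all } A\subseteq E\}.$$

A function $g$ on $\mathbb R^n$ is *submodular* if $g(a\vee b)+g(a\wedge b)\le g(a)+g(b)$ for all $a,b$, and *supermodular* if the reverse inequality always holds.

### 2.1 Exchanging Two Feasible Points

The following lemma redistributes $x+y$ between two feasible points. One of them covers $x$ on a prescribed set, and the other covers $x$ on the complement.

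**Lemma 1.** *Let $x,y\in P(z,E)$ and $I\subseteq E$. There are $u,v\in P(z,E)$, both lying between $x\wedge y$ and $x\vee y$, such that*

$$u+v=x+y,\qquad u_i\ge x_i\ \text{ for } i\in I,\qquad v_i\ge x_i\ \text{ for } i\notin I.$$

*Proof.* Consider the following constraints on $(u,v)$:

$$u+v\le x+y,\tag{2}$$

$$u(A\setminus B)+v(B\setminus A)+(x+y)(A\cap B)\le z(A)+z(B)\qquad\text{for all } A,B\subseteq E.\tag{3}$$

Start with $(u_i,v_i)=(x_i,\,x_i\wedge y_i)$ for $i\in I$, and $(u_i,v_i)=(x_i\wedge y_i,\,x_i)$ for $i\notin I$. Then (2) holds. So does (3), because $u,v\le x$ and hence its left side is at most

$$x(A\cup B)+y(A\cap B)\le z(A\cup B)+z(A\cap B)\le z(A)+z(B).$$

Now raise each of the $2|E|$ variables in turn as far as (2) and (3) permit. All coefficients are nonnegative, so a tight constraint stays tight. At the end, every variable occurs in a tight constraint.

We claim that $r=x+y-u-v\ge 0$ is now zero. The slack in (3) is

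$$\Delta(A,B)=\big[z(A)-u(A)\big]+\big[z(B)-v(B)\big]-r(A\cap B)\ \ge 0 .$$

Suppose that $r_k>0$. Then both $u_k$ and $v_k$ occur in tight constraints of type (3). That is, $\Delta(A,B)=\Delta(C,D)=0$ for some sets with $k\in A\setminus B$ and $k\in D\setminus C$. The set $(A\cup C)\cap(B\cup D)$ contains $A\cap B$ and $C\cap D$. It also contains $k$, which lies in neither of them. Thus

$$r\big((A\cup C)\cap(B\cup D)\big)+r(A\cap B\cap C\cap D)\ge r(A\cap B)+r(C\cap D)+r_k.$$

Since the two bracketed terms of $\Delta$ are submodular, we obtain the contradiction

$$0\le\Delta(A\cup C,B\cup D)+\Delta(A\cap C,B\cap D)\le\Delta(A,B)+\Delta(C,D)-r_k<0.$$

Hence $u+v=x+y$. No variable was lowered, so $u_i\ge x_i$ on $I$, $v_i\ge x_i$ off $I$, and $u,v\ge x\wedge y\ge0$. The last bound and $u+v=x+y$ give $u,v\le x\vee y$. Finally, (3) with $B=\emptyset$ gives $u\in P(z,E)$, and with $A=\emptyset$ it gives $v\in P(z,E)$. $\square$

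### 2.2 Separable Concave Objectives

We can now prove the main theorem. Bounds on the variables are included at no extra cost.

**Theorem 1.** *Let $X=\{x\in P(z,E):\underline\omega\le x\le\overline\omega\}$ be nonempty. For each $i\in E$, let $f_i:\mathbb R^2\to\mathbb R$ be supermodular, and concave in its first argument. Then*

$$g(a)=\max_{x\in X}\sum_{i\in E}f_i(x_i,a_i)$$

*is submodular on $\mathbb R^E$.*

*Proof.* The maximum is attained, since $X$ is compact and concave functions on $\mathbb R$ are continuous. Fix $a,b\in\mathbb R^E$. Let $x$ be optimal for $a\vee b$, and let $y$ be optimal for $a\wedge b$. Apply Lemma 1 with $I=\{i:a_i\ge b_i\}$. The resulting points $u,v$ lie between $x\wedge y$ and $x\vee y$, so they belong to $X$. We show that, for every $i$,

$$f_i(x_i,a_i\vee b_i)+f_i(y_i,a_i\wedge b_i)\le f_i(u_i,a_i)+f_i(v_i,b_i).\tag{4}$$

Let $i\in I$, so that $a_i\ge b_i$ and $u_i\ge x_i$. If $u_i=x_i$, then $v_i=y_i$ and (4) is an equality. Otherwise $x_i<u_i\le y_i$, and $[v_i,y_i]$ is a translate of $[x_i,u_i]$ to the right, possibly by zero. Concavity and then supermodularity give

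$$f_i(u_i,a_i)-f_i(x_i,a_i)\ \ge\ f_i(y_i,a_i)-f_i(v_i,a_i)\ \ge\ f_i(y_i,b_i)-f_i(v_i,b_i),$$

which is (4). For $i\notin I$, interchange the roles of $(u,a)$ and $(v,b)$.

Summing (4) over $i$ and using $u,v\in X$ yields $g(a\vee b)+g(a\wedge b)\le g(a)+g(b)$. $\square$

With $\underline\omega=0$ and $\overline\omega_i=z(\{i\})$, we have $X=P(z,E)$. Theorem 1 therefore contains the main theorem of [11] (Theorem 2 there). The linear results of that paper (its Theorem 1 and Corollary 1) are special cases too.

**Corollary 1.** *Let $X$ be as in Theorem 1, and let $\alpha,\beta,\gamma,\delta\in\mathbb R^E$ with $\alpha\ge0$. Then*

$$a\mapsto\max_{x\in X}\sum_{i\in E}(\alpha_ia_ix_i+\beta_ia_i+\gamma_ix_i+\delta_i)$$

*is submodular. In particular, $a\mapsto\max_{x\in X}a^{\mathrm T}x$ is submodular. The latter function is also convex and positively homogeneous.*

*Proof.* Each summand is supermodular in $(x_i,a_i)$ and affine in $x_i$, so Theorem 1 applies. The last assertion holds for any maximum of linear functions. $\square$

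### 2.3 Submodularity in the Index Set

The same lemma gives the version for sets, which is Theorem 3 of [11]. For linear objectives it is due to Schulz and Uhan [16].

**Theorem 2.** *Let $f_i:\mathbb R\to\mathbb R$ be concave for each $i\in E$. Then*

$$h(A)=\max_{x\in P(z,E)}\sum_{i\in A}f_i(x_i)$$

*is submodular on $2^E$.*

*Proof.* Let $x$ be optimal for $A\cup B$, and let $y$ be optimal for $A\cap B$. We may assume that $y$ vanishes outside $A\cap B$, since setting coordinates to zero preserves feasibility. Apply Lemma 1 with $I=A$.

For $i\in A\setminus B$, we have $x_i\le u_i\le x_i\vee y_i=x_i$, so $u_i=x_i$. Likewise $v_i=x_i$ for $i\in B\setminus A$. For $i\in A\cap B$, the numbers $u_i,v_i$ lie between $x_i$ and $y_i$ and have the same sum, so concavity gives $f_i(x_i)+f_i(y_i)\le f_i(u_i)+f_i(v_i)$. Therefore

$$h(A\cup B)+h(A\cap B)\le\sum_{i\in A}f_i(u_i)+\sum_{i\in B}f_i(v_i)\le h(A)+h(B).\qquad\square$$

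## 3 The Replenishment Games

For completeness, we deduce the two applications in [11]. The device of taking the meet and the join of two policies comes from the proof of Theorem 5 there. We use it for both games, so that no min-max interchange is needed.

Let $N$ be the set of retailers, let $0$ denote the warehouse, and put $E=N\cup\{0\}$. A joint order by the facilities in $F\subseteq E$ costs $K(F)$, where $K$ is a rank function. The holding cost coefficients of retailer $i$ are $H_i\ge0$ and $H_i^w\ge0$. Fix a base period $\mathcal L>0$, and let $\Gamma=\{2^m\mathcal L:m\in\mathbb Z\}$.

A *power-of-two policy on $F$* is a vector $T$ of replenishment intervals with $T_i\in\Gamma$ for $i\in F$ and $T_i=\infty$ for $i\in E\setminus F$. With the convention $1/\infty=0$, its average setup cost is

$$\sigma(T)=\max_{k\in P(K,E)}\sum_{i\in E}\frac{k_i}{T_i}.$$

Maximizing over $P(K,F)$ gives the same value. Indeed, points of $P(K,E)$ restrict to points of $P(K,F)$, and the latter extend by zero because $K$ is nondecreasing.

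Let $T$ and $T'$ be policies on $F$ and $F'$. Then $T\wedge T'$ is a policy on $F\cup F'$, and $T\vee T'$ is a policy on $F\cap F'$. Taking reciprocals interchanges $\vee$ and $\wedge$, so Corollary 1 gives

$$\sigma(T\wedge T')+\sigma(T\vee T')\le\sigma(T)+\sigma(T').\tag{5}$$

The characteristic cost functions below are those of [11, (25) and (26)]. Their derivation from the inventory model is due to Federgruen and Zheng [6] and Federgruen, Queyranne and Zheng [5], and we take them as definitions. Both vanish at the empty coalition.

### 3.1 The Joint Replenishment Game

Without a warehouse, the cost of a coalition $S\subseteq N$ is

$$V_J(S)=\inf\Big\{\sigma(T)+\sum_{i\in S}H_iT_i:\ T\text{ a policy on }S\Big\}.$$

**Theorem 3.** *If $K$ is a rank function, then $V_J$ is submodular.*

*Proof.* Let $T$ and $T'$ be policies on $A$ and $B$. Comparing the terms of each retailer shows that

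$$\sum_{i\in A\cup B}H_i(T_i\wedge T_i')+\sum_{i\in A\cap B}H_i(T_i\vee T_i')=\sum_{i\in A}H_iT_i+\sum_{i\in B}H_iT_i'.\tag{6}$$

By (5) and (6), $V_J(A\cup B)+V_J(A\cap B)$ is at most the total cost of $T$ and $T'$. Take the infimum over both policies. $\square$

### 3.2 The One-Warehouse Multiple Retailer Game

With a warehouse, put $w_i(T)=(T_0-T_i)^+$. The cost of a coalition $S\subseteq N$ is

$$V(S)=\inf\Big\{\sigma(T)+\sum_{i\in S}\big(H_iT_i+H_i^ww_i(T)\big):\ T\text{ a policy on }S\cup\{0\}\Big\}.$$

**Theorem 4.** *If $K$ is a rank function, then $V$ is submodular.*

*Proof.* Let $T$ and $T'$ be policies on $A\cup\{0\}$ and $B\cup\{0\}$. Relations (5) and (6) still hold, so only the terms $w_i$ remain to be compared.

For $i\in A\setminus B$, we have $w_i(T\wedge T')=(T_0\wedge T_0'-T_i)^+\le w_i(T)$. Similarly, $w_i(T\wedge T')\le w_i(T')$ for $i\in B\setminus A$.

For $i\in A\cap B$, put $M=T_0\vee T_i$ and $M'=T_0'\vee T_i'$. The identity $(s-t)^+=(s\vee t)-t$ gives

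$$w_i(T\wedge T')\le (M\wedge M')-(T_i\wedge T_i'),\qquad w_i(T\vee T')=(M\vee M')-(T_i\vee T_i').$$

The right sides add up to $M+M'-T_i-T_i'=w_i(T)+w_i(T')$.

Multiply these comparisons by $H_i^w\ge 0$ and add them to (5) and (6). It follows that $V(A\cup B)+V(A\cap B)$ is at most the total cost of $T$ and $T'$. Taking infima completes the proof. $\square$

## 4 Concluding Remarks

The submodularity of (1) rests on two elementary facts. Two points of a polymatroid can be exchanged as in Lemma 1. When the terms of the objective are supermodular, and concave in the decision variables, this exchange loses no value in any coordinate.

Because the argument constructs feasible points, it gives two variants of Theorem 1 without further work, provided the feasible set remains nonempty. First, if $z$, $x$ and $y$ are integral, then every increase made in Lemma 1 is an integer. For integer-valued $z$, the theorem thus holds with $X\cap\mathbb Z^E$ in place of $X$. Second, if $x(E)=y(E)=z(E)$, then $u+v=x+y$ forces $u(E)=v(E)=z(E)$. The theorem therefore also holds over the base polytope of the polymatroid, for which see Fujishige [7].
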